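# A SHARP THRESHOLD FOR THE FLUID APPROXIMATION OF LEARNING AGENTS ON FINE STATE SPACES

Claude

*Autonomous unpublished manuscript*

**Contents.** 1. Introduction · 2. Main Theorem and its Proof · 3. Application to Markov Games · 4. Two Reinforcers playing a Divisible Prisoner's Dilemma · References · Appendices A, B

## 1. Introduction

Agents that learn at a small rate $1/N$ in a Markov game are often studied through an ODE, obtained by averaging their updates over the invariant law of the state. Kerzreho 2025a gives such an approximation with error $O(N^{-1/3})$, assuming a finite state space, Lipschitz updates and transitions, and a Doeblin condition. The intended application is algorithmic collusion. There the state is the last vector of prices, and it takes finitely many values only because prices are put on a grid (Calvano et al. 2020). We determine what remains of the approximation when the grid is refined while the mixing rate and the Lipschitz constants, measured in Wasserstein distance, stay fixed.

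Let $\rho<1$ be the mixing rate. Let $\kappa$ be the factor by which one transition can stretch, on average, the distance between two states. For $\kappa>1$ put $\theta=\log(1/\rho)/\log(\kappa/\rho)$. Theorem 1 finds the order of the worst-case error on $[0,T]$, over all systems with these constants.

| Regime | Worst-case error |
|---|---|
| $\kappa<1$ | $N^{-1/2}$ |
| $\kappa=1$ | $(N\log N)^{-\frac12e^{-\lambda T}}$, with $\lambda>0$ explicit |
| $\kappa>1$ | $1$ |
| $\kappa>1$, averaged drift assumed uniformly Lipschitz | $N^{-\min(\theta,1/2)}$ |

All the lower bounds use finite state spaces with a fixed Doeblin constant. For $\kappa>1$ and mesh $\delta$, the worst-case error becomes small only when $\log N$ reaches the order $\delta^{-(1-\theta)}$.

Theorem 2 shows the same threshold in Kerzreho's prisoner's dilemma with memory, once contributions are divisible. Two identical one-parameter learners play on a grid of mesh $1/m$. If $\kappa>1$ and $\log N=o(m^{1-\theta})$, then from an open set of initial conditions their limit is random: a fair coin decides which player ends up earning more. These learners are built for the purpose, and we make no such claim for softmax Q-tables.

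The first row of the table, and the rate $N^{-1/2}$ for one fixed finite system, follow from the classical Poisson equation method (Benveniste, Métivier and Priouret 1990), which we also use. That theory assumes a locally Lipschitz averaged drift. Kushner and Yin 2003 show more generally that weak limits solve the ODE, which does not say which solution is followed. Fort et al. 2016 allow general state spaces, with kernels that are Hölder in weighted total variation. Allmeier and Gast 2024 obtain finer expansions for a fixed finite state space and a stable ODE. The closest negative result we know is that of Mao and Shao 2024, where the averaged equation can lose uniqueness when the ergodicity of a countable chain is weakened. In our examples mixing is uniform. To our knowledge, the last three rows, the threshold in the mesh and Theorem 2 are new.

Several ingredients are borrowed. The number $1-\kappa$ is the curvature bound of Ollivier 2009. An exponent like $\theta$ appears in Wang, Herbert and Gao 2023 as a Hölder exponent of discounted policy values. Upper bounds shaped like the second row are known for the inviscid limit of two-dimensional fluids (Chemin 1996; Seis 2021). The selection of extremal ODE solutions by small noise goes back to Bafico and Baldi 1982. We split the escape into a phase driven by noise and a phase driven by drift, as Delarue and Flandoli 2014 do.

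Section 2 states and proves the main theorem. Section 3 shows that in a game the obstruction needs both fine states and fine actions. Section 4 treats the prisoner's dilemma.

## 2. Main Theorem and its Proof

### 2.1. Set up.

Let $(E,d_E)$ be a compact metric space and $D$ a closed convex subset of Euclidean $\mathbb R^d$. Let $f:D\times E\to\mathbb R^d$ satisfy $x+f(x,g)\in D$, and let $(P_x)_{x\in D}$ be Markov kernels on $E$. With $X_0$ deterministic, we study
$$X_{n+1}=X_n+\tfrac1Nf(X_n,G_n),\qquad \mathbb P(G_{n+1}\in\cdot\mid\mathcal F_n)=P_{\tilde X_n}(G_n,\cdot).$$
Here $\tilde X_n$ is either always $X_n$, as in Kerzreho 2025a, or always $X_{n+1}$, as in Kerzreho 2025b. This section covers both conventions. We write $f_x=f(x,\cdot)$, and $W$ for the Wasserstein-1 distance.

**Assumption 1.** *There are constants $K\ge2$, $L>0$, $\rho\in(0,1)$, $\kappa>0$ and $\delta\in[0,1]$ such that, for all $x,x',g,g',n$:*

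- $\|f(x,g)\|\le K$ *and* $\|f(x,g)-f(x',g)\|\le K\|x-x'\|$.
- $\|P^n_x(g,\cdot)-P^n_x(g',\cdot)\|_{TV}\le K\rho^n$.
- $W(P_x(g,\cdot),P_{x'}(g,\cdot))\le L\|x-x'\|$.
- $f_x$ *is 1-Lipschitz, and* $W(P_x(g,\cdot),P_x(g',\cdot))\le\kappa\,d_E(g,g')$.
- *Distinct points of $E$ are at distance at least $\delta$.*

A uniform Doeblin condition implies the second point for some $K$ and $\rho$. The fourth point implies
$$\|P_x^nf_x(g)-P_x^nf_x(g')\|\le\kappa^nd_E(g,g')\qquad(n\ge0).\tag{1}$$
Proposition 1, Lemma 1 and all our upper bounds use the fourth point only through (1).

Let $\pi_x$ be the invariant law of $P_x$ and put $\beta(x)=\int f_x\,d\pi_x$. Let $y$ be any solution in $D$ of $y'=\beta(y)$, $y(0)=X_0$. Define
$$\Lambda=\frac\kappa\rho,\qquad\Sigma_j=\sum_{i=0}^{j-1}\Lambda^i,\qquad\lambda=\frac L{\log(1/\rho)},\qquad\theta=\frac{\log(1/\rho)}{\log\Lambda}\ \text{ (for }\kappa>1).$$
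Thus $\theta\in(0,1)$, $\rho=\Lambda^{-\theta}$ and $\kappa=\Lambda^{1-\theta}$. Define the concave increasing function
$$\omega(t)=\begin{cases}t&\kappa<1,\\ t\log(e+1/t)&\kappa=1,\\ \min(t^\theta,\delta^{\theta-1}t)&\kappa>1,\end{cases}$$
where the last line means $t^\theta$ if $\delta=0$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $K,L,\rho,\kappa$ and the horizon $T$.

**Proposition 1.** *Fix $g_0\in E$ and put $u_x(g)=\sum_{n\ge0}\big(P_x^nf_x(g)-P_x^nf_x(g_0)\big)$. Then $u_x-P_xu_x=f_x-\beta(x)$ and $\|u_x\|_\infty\le C$. With $t=\|x-x'\|$ and any $x''\in D$,*
$$\|u_x-u_{x'}\|_\infty+\|(P_x-P_{x'})u_{x''}\|_\infty+\|\beta(x)-\beta(x')\|\le C\omega(t).$$
*If $\kappa=1$, then $\|\beta(x)-\beta(x')\|\le\lambda\omega(t)+Ct$.*

This is a routine interpolation between mixing and (1), given in Appendix A. It shows in particular that $\beta$ is Lipschitz, and $y$ unique, whenever $E$ is finite.

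Our examples use the randomized rounding $[z]_m=\lfloor mz+U\rfloor/m$, with a fresh uniform $U\in[0,1)$ each time, and $[z]_\infty=z$. It has mean $z$ and lies within $1/m$ of $z$. For a common $U$ it is nondecreasing in $z$, so that $\mathbb E|[z]_m-[z']_m|=|z-z'|$.

### 2.2. Theorem and its proof.

**Theorem 1.** *Fix $K,L,\rho,\kappa$ and $T>0$. Let $\mathcal E_N(\delta)$ be the supremum of*
$$\mathbb E\sup_{t\le T}\|X_{\lfloor tN\rfloor}-y(t)\|$$
*over all systems satisfying Assumption 1, all initial conditions and all solutions $y$. There is $N_0$, independent of $\delta$, such that the following hold for $N\ge N_0$.*

*(i) If $\kappa<1$, then $\mathcal E_N(0)\asymp N^{-1/2}$.*

*(ii) If $\kappa=1$, then $\mathcal E_N(0)\asymp(N\log N)^{-\frac12e^{-\lambda T}}$.*

*(iii) If $\kappa>1$, then $\mathcal E_N(0)\asymp1$. For $\delta>0$,*
$$\mathcal E_N(\delta)\le\exp(C\delta^{\theta-1})N^{-1/2},\qquad\text{and}\qquad\mathcal E_N(\delta)\ge c\ \text{ whenever }N\le\exp(c\,\delta^{\theta-1}).$$

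*(iv) If $\kappa>1$ and the supremum defining $\mathcal E_N(0)$ is restricted to systems with $K$-Lipschitz $\beta$, it is of order $N^{-\min(\theta,1/2)}$.*

*Each lower bound already holds for the error at time $T$, on a system with finite $E$ that satisfies a one-step Doeblin condition with constant $1-\rho$. This system may depend on $N$.*

*Proof.* We use Lemmas 1–3, stated after the proof.

**Step 1. Upper bounds in (i), (iii) and (iv).** Put $\Delta(t)=\mathbb E\sup_{s\le t}\|X_{\lfloor sN\rfloor}-y(s)\|\le2KT$. Let $b$ be a concave nondecreasing modulus of continuity for $\beta$ on $[0,2KT]$. Lemma 1(a), Doob's inequality and Jensen's inequality give
$$\Delta(t)\le C\sqrt{t/N}+C\omega(1/N)+\int_0^tb(\Delta(s))\,ds.\tag{2}$$
Apply Grönwall's lemma. In (i), take $b(v)=Cv$. In (iii), take $b(v)=C\delta^{\theta-1}v$ and use $\omega(1/N)\le\delta^{\theta-1}/N$. In (iv), take $b(v)=Kv$ and use $\omega(1/N)\le N^{-\theta}$.

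**Step 2. Upper bound in (ii).** By Proposition 1 we may take $b(v)=\lambda v\log(c_0/v)$, with a large constant $c_0\ge2eKT$. Note that
$$\sqrt{t/N}\le(N\log N)^{-1/2}(1+t\log N).$$
Put $r=M(N\log N)^{-1/2}$ with $M$ a large constant. Then (2) yields
$$\Delta(t)\le r+\int_0^t\big(b(\Delta(s))+b(r)\big)ds.$$
Since $b$ is nondecreasing on this range, $\Delta$ is at most the solution of $z'=b(z)+b(r)$, $z(0)=r$. Lemma 3 gives $\Delta(T)\le Cr^{e^{-\lambda T}}$.

**Step 3. The extremal system.** Taking $G_n$ to be independent fair signs and $f(x,g)=g$ gives the lower bound $cN^{-1/2}$ in (i) and (iv).

Now let $\kappa\ge1$ and $m\ge2$. Take $D=\mathbb R$ and $E=(\frac1m\mathbb Z\cap[-1,1])\times\{-1,1\}$ with the $\ell^1$ distance. Let $f(x,(s,\chi))=s+\chi$. Under $P_x$, the new $\chi$ is an independent fair sign and
$$s'=\begin{cases}0&\text{with probability }1-\rho,\\ \big[\operatorname{clip}(\Lambda s+Lx/\rho)\big]_m&\text{with probability }\rho,\end{cases}$$
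where clip is the projection onto $[-1,1]$. Coupling two copies with the same random draws verifies Assumption 1 with mesh $1/m$. In Steps 3–5, $\omega$ refers to this mesh.

The drift $\beta$ is odd, and it is nondecreasing by the same coupling. We start from $X_0=0$, so $y\equiv0$. We take $m=N$ if $\delta=0$, and $m=\lfloor1/\delta\rfloor$ otherwise. In case (iii), we can then make $m^{\theta-1}\log N$ as small as we like by choosing $c$ small and $N_0$ large.

Let $0<x\le\zeta$, where $\zeta$ is a small constant, and put $v=Lx/\rho$. Let $s_j$ be the value of $s$ under $P_x$ after a reset to $0$ followed by $j$ steps without reset. Then
$$\beta(x)=\sum_j(1-\rho)\rho^j\,\mathbb Es_j,\qquad0\le s_j\le(v+1/m)\Sigma_j.$$
Let $J\ge1$ be the largest integer with $(v+1/m)\Sigma_J\le1$, so that $\Lambda^J\asymp1/(x+1/m)$. No clipping occurs up to step $J$, so $\mathbb Es_j=v\Sigma_j$ for $j\le J$.

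If $\kappa=1$ and $x\ge1/m$, this gives, for some constant $c_0$,
$$\beta(x)\ge Lx\sum_{j=1}^J(1-\rho^j)\ge\lambda x\log(c_0/x)=:b(x).$$
We reduce $\zeta$ so that $b$ increases on $(0,\zeta]$. If $\kappa>1$, the term $j=J$ alone gives
$$\beta(x)\ge(1-\rho)Lx\,\kappa^{J-1}\ge c\,\omega(x)=:b(x).$$
In both cases extend $b$ by the constant $b(\zeta)$ beyond $\zeta$. The inequality $\beta\ge b$ persists there because $\beta$ is nondecreasing.

**Step 4. Noise moves the process away from 0.** Define $r$ by $Nr\omega(r)=M$, where $M$ is a large constant chosen in Step 5. Then $r\to0$ and $Nr\to\infty$, uniformly in $m$. If $\kappa=1$, then $r\asymp(N\log N)^{-1/2}$.

Let $\tau$ be the first $n$ with $|X_n|\ge3r$, and use the notation of Lemma 1. The function $u_x(s,\chi)$ is $\chi$ plus a function of $(x,s)$. Hence $\mathbb E[\xi_{n+1}^2\mid\mathcal F_n]\ge1$. Also $X_n\beta(X_n)\ge0$. So for $n<\tau$,
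$$\begin{aligned}N^2\,\mathbb E[Z_{n+1}^2-Z_n^2\mid\mathcal F_n]&\ge1+2NZ_n(\beta(X_n)+e_n)\\&\ge1-C\omega(r)-CM\frac{\omega(1/N)}{\omega(r)}\ \ge\ \frac12.\end{aligned}$$
Since $|Z_{n\wedge\tau}|\le4r$, optional stopping gives $\mathbb E\tau\le32N^2r^2$. Therefore
$$\mathbb P(\tau\le t_0N)\ge\tfrac12,\qquad t_0=64Mr/\omega(r).$$
Here $t_0=O(1/\log N)$ if $\kappa=1$, and $t_0\le C(r^{1-\theta}+m^{\theta-1})$ if $\kappa>1$.

**Step 5. The drift amplifies the deviation.** Fix $\eta>0$ with $\eta\omega(r)\le b(r)/2$ for all small $r$. Choose $M$ so that the event in Lemma 1(b), started at $\tau$, has conditional probability at least $1/2$. Apply Lemma 2(a) to $\operatorname{sign}(X_\tau)X_{\tau+n}$. With probability at least $1/4$,
$$|X_{\lfloor TN\rfloor}|\ge z(T-t_0-1/N),\qquad\text{where }z'=b(z)-\tfrac12b(r),\quad z(0)=r.$$
If $\kappa=1$, Lemma 3 and $t_0=O(1/\log N)$ show that the right side is of order $r^{e^{-\lambda T}}$. This proves (ii).

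If $\kappa>1$, then $z'\ge b(z)/2$. So $z$ reaches any level $\zeta'\in(r,\zeta]$ within time
$$C\int_r^{\zeta'}\frac{dv}{\omega(v)}\le C\big(\zeta'^{\,1-\theta}+m^{\theta-1}\log N\big).\tag{3}$$
This is below $T/2$ for a small constant $\zeta'$, which proves (iii).

**Step 6. The lower bound $N^{-\theta}$ in (iv).** Let $S=\frac1{2N}\mathbb Z\cap[0,1]$, $E=\{*\}\cup S^2$ and $\alpha=\min(1,L/2)$. On $S^2$ use the distance $|s-s'|+\alpha|p-p'|$, and put $*$ at distance $2$ from every other point. Let $D=\mathbb R^2$ and $f=(1,s)$, with $s=0$ at $*$. Let $\phi(x)$ be the projection of the first coordinate of $x$ onto $[0,1]$.

With probability $1-\rho$ the chain jumps to $*$. Otherwise it moves to $(s',[\phi(x)]_{2N})$. Here $s'=0$ if it comes from $*$, and
$$s'=\Big[\min\Big\{1,\ \Lambda s+\alpha\big(\phi(x)-p-\tfrac1{2N}\big)_+\Big\}\Big]_{2N}$$
if it comes from $(s,p)$. Common random draws verify Assumption 1.

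For frozen $x$, we have $s=0$ forever after the first visit to $*$. Thus $\beta\equiv(1,0)$, and $y(t)=(t,0)$ when $X_0=0$.

In the actual process, $\phi$ advances by $1/N$ per step. So the term added to $\Lambda s$ equals $\alpha/(2N)$ up to time $N$, if we start from $G_0=*$. Let $J$ be the largest integer with $\Sigma_J\le N$, and let $J+2\le n\le N$. With probability $(1-\rho)\rho^{J+1}\asymp N^{-\theta}$, the last visit to $*$ up to time $n$ is at time $n-J-1$. Given this event, the computation of Step 3 shows that $s$ has mean $\alpha\Sigma_J/(2N)\ge c$ at time $n$. Summing over $n$, the second coordinate of $X_{\lfloor TN\rfloor}$ has mean at least $cN^{-\theta}$. □

**Lemma 1.** *Let Assumption 1 hold.*

*(a) The process $Z_n=X_n+\frac1Nu_{X_n}(G_n)$ satisfies $\|Z_n-X_n\|\le C/N$ and*
$$Z_{n+1}=Z_n+\tfrac1N\big(\beta(X_n)+e_n+\xi_{n+1}\big).$$
*Here $e_n$ is $\mathcal F_n$-measurable with $\|e_n\|\le C\omega(1/N)$, and the $\xi_n$ are martingale differences bounded by $C$.*

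*(b) The ratio $\omega(1/N)/\omega(r)$ tends to $0$ as $Nr\to\infty$, uniformly in $\delta$. Let $\eta>0$, let $j$ be a finite stopping time, and let $\ell$ be a linear form of norm at most $2$. If $Nr$ is large enough in terms of $\eta$, then given $\mathcal F_j$, with probability at least $1-2e^{-c\eta Nr\omega(r)}$,*
$$\Big|\ell\Big(X_k-X_j-\frac1N\sum_{l=j}^{k-1}\beta(X_l)\Big)\Big|\le r+\eta\,\omega(r)\frac{k-j}N\qquad\text{for all }k\ge j.$$

*Proof.* (a) Note that $X_{n+1}$ is $\mathcal F_n$-measurable. Use Proposition 1 with
$$\xi_{n+1}=u_{X_{n+1}}(G_{n+1})-P_{\tilde X_n}u_{X_{n+1}}(G_n),\qquad e_n=\big(P_{\tilde X_n}u_{X_{n+1}}-P_{X_n}u_{X_n}\big)(G_n).$$

(b) For $Nr\ge1$, the ratio is at most $(Nr)^{-\theta}$ if $\kappa>1$, and at most $(1+\log Nr)/(Nr)$ otherwise. So for large $Nr$, the terms $Z-X$ and $e_n$ account for at most half of the stated bound.

Let $M_n$ be a real martingale started at $0$ with increments bounded by $B$. For $q>0$, the process $\exp(2q(M_n-qn)/B^2)$ is a supermartingale. Hence $\mathbb P(\exists n:M_n\ge p+qn)\le e^{-2pq/B^2}$. Apply this to $\pm\sum\ell(\xi_l)$ with $p=Nr/2$ and $q=\eta\omega(r)/2$. □

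**Lemma 2.** *Let $b:[r,\infty)\to(0,Nr]$ be continuous and nondecreasing. For real sequences $(h_n)_{n\le n_1}$ and $(b_n)_{n<n_1}$, consider the inequality*
$$\Big|h_k-h_j-\frac1N\sum_{l=j}^{k-1}b_l\Big|\le r+\frac{b(r)}2\cdot\frac{k-j}N.\tag{4}$$

*(a) Suppose that (4) holds for $j=0$ and all $k$, that $h_0\ge3r$, and that $b_l\ge b(h_l)$ whenever $h_l\ge r$. Then $h_n\ge z(n/N)$ for all $n\le n_1$, where $z'=b(z)-b(r)/2$ and $z(0)=r$.*

*(b) Suppose that (4) holds for all $j\le k$, that $|h_{l+1}-h_l|\le r$, and that $b_l\le-b(h_l)$ whenever $h_l\ge r$. Then $h_n\le3r$ for all $n\le n_1$ such that*
$$\frac nN\ge5\sum_{i\ge0:\ 2^ir<h_0}\frac{2^ir}{b(2^ir)}.$$

**Lemma 3.** *Let $b(v)=\lambda v\log(c_0/v)$ with $c_0>0$ fixed, and let $\gamma\in[-\frac12,1]$. As $r\to0$, the solution of $z'=b(z)+\gamma b(r)$, $z(0)=r$, satisfies $z(t)\asymp r^{e^{-\lambda t}}$ uniformly on $[0,T]$.*

These two deterministic lemmas are proved in Appendix A. Comparing exponents in Theorem 1 tells exactly when the rate of Kerzreho 2025a survives refinement.

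**Corollary 1.** *We have $\mathcal E_N(0)=O(N^{-1/3})$ if and only if either $\kappa<1$, or $\kappa=1$ and $\lambda T\le\log(3/2)$. Among systems with $K$-Lipschitz $\beta$, this rate holds uniformly if and only if $\kappa\le\rho^{-2}$.*

## 3. Application to Markov Games

### 3.1. Framework.

Consider a finite Markov game whose state space $\mathcal S$ and joint action space $\mathcal A$ carry metrics. The players are *reinforcers* (Banchio and Mantegazza 2022): each has a parameter, an update rule and a policy. Following Kerzreho 2025a, let $X_n$ collect the parameters and put $G_n=(s_n,a_n,s_{n+1})$, with the sum metric. The kernel $P_x$ draws a joint action from the policy $\pi(x,s_{n+1})$ and then draws the next state.

### 3.2. Application of the Theorem.

**Proposition 2.** *Assume the first two points of Assumption 1, and that $f_x$ is uniformly Lipschitz. Assume also that, for $W$, the policy is Lipschitz in $x$ and the state transition is Lipschitz in the action. Suppose that either distinct states, or distinct joint actions, are at distance at least $1$. Then the error is $O(N^{-1/2})$, with a constant independent of the sizes of $\mathcal S$ and $\mathcal A$.*

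*Proof.* Suppose the states are separated. For $n\ge1$, the function $P_x^nf_x$ depends only on the last coordinate of $g$ and has oscillation at most $2K^2\rho^n$. So (1) holds with $\kappa=\rho$ after multiplying the metric by a constant. Coupling first the actions and then the next states gives the third point of Assumption 1.

Suppose instead the actions are separated. Then the policy, and hence $P_x$, is Lipschitz in total variation. The metric $2K^2\,\mathbb 1\{g\ne g'\}$ gives the third point, and (1) with $\kappa=\rho$.

In both cases the upper bound of Theorem 1(i) applies. □

A failure therefore needs both spaces to be fine. This happens when players choose from a fine grid and remember the last round.

## 4. Two Reinforcers playing a Divisible Prisoner's Dilemma

### 4.1. Algorithms and Game.

Let $m$ be a positive multiple of $4$. Players $A$ and $B$ choose contributions in $\{0,\frac1m,\dots,1\}$. We also allow $m=\infty$, meaning contributions in $[0,1]$. Player $i$, facing player $j$, receives
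$$R^i(a)=2-\tfrac12a^i+\tfrac32a^j.$$
On $C=1$ and $D=0$ these are the payoffs simulated in Kerzreho 2025a. As there, the state is the last pair of actions.

Each player keeps a running average of its own reward:
$$X^i_{n+1}=X^i_n+\tfrac1N\big(R^i(a_n)-X^i_n\big),\qquad X_0\in[0,4]^2.$$
Fix $\varepsilon\in(0,1)$ and $\Lambda\ge1$. Let $s(a)$ be the projection of $\Lambda(a^A-a^B)$ onto $[-\frac14,\frac14]$, and let
$$\psi(x)=\tfrac38+\tfrac14\max\{0,\min(x,1,3-x)\}.$$
Thus $\psi$ rises on $[0,1]$, is flat on $[1,2]$ and falls on $[2,3]$.

In each round, each player independently explores with probability $\varepsilon$, choosing $C$ or $D$ uniformly. A player who does not explore uses its current parameter and the last action pair $a$ to play
$$\big[\psi(X^A)+\tfrac12s(a)\big]_m\ \text{ for }A,\qquad\big[\psi(X^B)-\tfrac12s(a)\big]_m\ \text{ for }B.$$
These actions lie in $[\frac14,\frac34]$. The two players follow the same rule, and $\Lambda$ measures how strongly they react to the last gap in contributions.

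Appendix B shows that the upper bounds of Section 2 apply with $G_n=a_n$ and
$$\rho=(1-\varepsilon)^2,\qquad\kappa=\rho\Lambda,\qquad\delta=1/m.$$
Every finite game of this family satisfies the Lipschitz and Doeblin hypotheses of Kerzreho 2025a, with Doeblin constant $\varepsilon^2$.

### 4.2. A random fluid limit.

We use the coordinates $\mu=(x^A+x^B)/2$ and $h=x^A-x^B$. For $0\le h\le1-1/\Lambda$ put
$$\Phi(h)=\frac{1-\varepsilon}2h+\frac{(1-\varepsilon)\varepsilon^2}4\sum_{j\ge1}\rho^j\min(1,\Lambda\Sigma_jh),\qquad\Phi(-h)=-\Phi(h).$$
When $\kappa>1$, Lemma 4 below shows that
$$\int_0^{H(t)}\frac{dz}{\Phi(z)-z}=t$$
defines a function $H$ that increases from $0$ to a limit $h^*>0$.

From a starting point in $(0,\frac12)^2$ near the diagonal, we define two paths $y^+$ and $y^-$. For both,
$$\mu'=2+\tfrac\varepsilon2+(1-\varepsilon)\psi(\mu)-\mu.\tag{5}$$
Since $\mu'\ge\frac{19}8-\mu$, this solution reaches $2$ at a time $t^*<2$. Up to time $t^*$, the gap solves $h'=-\Phi(h)-h$, and it vanishes before $t^*$ if it starts small enough. After $t^*$, we set $h(t)=\pm H(t-t^*)$.

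**Theorem 2.** *Consider the learners above on any horizon $[0,T]$.*

*(a) If $(1-\varepsilon)^2\Lambda\le1$, the error of the fluid approximation tends to $0$ uniformly in $m$.*

*(b) If $(1-\varepsilon)^2\Lambda>1$, the error is at most $\exp(Cm^{1-\theta})N^{-1/2}$.*

*(c) If $(1-\varepsilon)^2\Lambda>1$, there is $\bar h>0$ with the following property. Fix $X_0\in(0,\frac12)^2$ with $|X_0^A-X_0^B|<\bar h$. Let $N\to\infty$ with $\log N=o(m^{1-\theta})$, or with $m=\infty$. Then, for any initial actions, $(X_{\lfloor tN\rfloor})_{t\le T}$ converges in law, in the uniform norm, to a path equal to $y^+$ or $y^-$ with probability $1/2$ each.*

For finite $m$ the ODE has unique solutions and preserves the diagonal. It therefore predicts that the player who starts ahead stays ahead. In the regime of (c), the initial lead is forgotten.

*Proof.* Parts (a) and (b) follow from Steps 1 and 2 of Theorem 1. We prove (c), using Lemma 4 below. We may assume $T\ge12$, and we take $N$ large throughout.

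**Step 1. A good event.** Put
$$\Gamma=\frac{\min(N^{(1-\theta)/2},m^{1-\theta})}{\log N}\to\infty,\qquad r=N^{-1/2}\Gamma^{-1/4},\qquad w=N^{-1/2+\theta/4}.$$
Then $Nr\to\infty$ and $Nr\omega(r)\ge\Gamma^{1/2}\log N$. Both $r$ and $w^{1+\theta}$ are $o(N^{-1/2})$.

Let $b(v)=c_1\omega(\min(v,2))$, with $c_1$ from Lemma 4. Let $\mathcal G$ be the event that (4) holds for all $j\le k\le TN$, both for $h_n$ with drift $\beta_h(X_n)$ and for $\mu_n$ with drift $\beta_\mu(X_n)$. Lemma 1(b) and a union bound over $j$ give $\mathbb P(\mathcal G)\to1$.

By Lemma 4(a), $\frac{19}8-\mu\le\beta_\mu\le\frac{21}8-\mu$. This has three consequences on $\mathcal G$.

- Over any interval $[j,k]$ on which $\mu\le\frac{17}8$, it gains at least $\frac{k-j}{5N}-r$. In particular it reaches $2+w$ before time $11N$.
- After reaching $2+w$, it stays above $2$.
- It never exceeds $\frac{11}4$.

For the last two, apply (4) from the last crossing of $2+w$, respectively $\frac{43}{16}$.

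Also $|\beta_h|\le C|h|^\theta$. So on $\mathcal G$, an induction on $k$ that keeps $|h_k|\le w$ gives
$$|h_j|\le\tfrac w2,\quad0\le k-j\le20wN\quad\Longrightarrow\quad|h_k-h_j|\le r+Cw^{1+\theta}=o(N^{-1/2}).\tag{6}$$
Let $\tau_0,\tau_1,\tau_2$ be the first times at which $\mu$ is at least $1$, $1+w$ and $2+w$, each truncated at $11N$.

**Step 2. The initial gap is erased.** The steps of $\mu$ are at most $4/N$, so $\tau_0\ge N/8$. On $\mathcal G$, Lemma 4(b) lets us apply Lemma 2(b) to $\pm h_n$ up to time $\tau_0$. The waiting time in that lemma is at most $C(\bar h^{1-\theta}+m^{\theta-1}\log N)$. Choose $\bar h\le1-1/\Lambda$ so that this is below $1/8$. Then $|h_n|\le3r$ for $N/8\le n\le\tau_0$.

Since $\tau_1-\tau_0\le20wN$, (6) gives $h_{\tau_1}=o(N^{-1/2})$ on $\mathcal G$.

**Step 3. Noise creates a new, symmetric gap.** From time $\tau_1$, run an auxiliary process $(\hat X_n,\hat a_n)_{n\ge0}$ with the same starting point and random draws, but with $\psi$ replaced by the constant $\frac58$. Its drift is $(\bar\mu-x^A,\bar\mu-x^B)$, where $\bar\mu=2+\frac\varepsilon2+\frac58(1-\varepsilon)\ge\frac52$.

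Put $\nu_0=1+w$ and $\nu_{n+1}=\nu_n+(\bar\mu-\nu_n)/N$. Let $n^*$ be the first index with $\nu_n\ge2-w$. It is deterministic, of order $N$, and at most $2N$.

For the auxiliary process, neither the kernel nor $u_x$ depends on $x$. So $e_n=0$ in Lemma 1(a), and Doob's inequality and Grönwall's lemma give
$$\max_{n\le n^*}\|\hat X_n-(\nu_n,\nu_n)\|=O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(w).\tag{7}$$
With probability tending to one, $\hat X_n$ therefore stays in $[1,2]^2$ up to time $n^*$. On that event $\hat X_n=X_{\tau_1+n}$ for $n\le n^*$.

Since $R^A-R^B=-2(a^A-a^B)$,
$$\hat h_{n^*}=\big(1-\tfrac1N\big)^{n^*}h_{\tau_1}-\frac2N\sum_{k<n^*}\gamma_k(\hat a^A_k-\hat a_k^B),\qquad\gamma_k=\big(1-\tfrac1N\big)^{n^*-1-k}\in[\tfrac1{16},1].$$
Call a round $k\ge1$ a *tie* if both players explore and choose the same action. Ties occur independently with probability $\varepsilon^2/2$. Cut the sum into blocks, starting a new block at each tie. The part before the first tie is $O_{\mathbb P}(1)$.

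Given the times of the ties, the sums $Y_l$ over the other blocks are independent. Each is symmetric, because exchanging the two players' draws within a block reverses the sign of its sum. Thus $Y=\sum_lY_l$ has the law of $\sum_l\chi_l|Y_l|$, with independent fair signs $\chi_l$.

A block made of a tie and one round in which both players explore and differ has $|Y_l|\ge\frac1{16}$. By the law of large numbers there are at least $cN$ such blocks, with probability tending to one.

We now use the inequality of Erdős 1945: if $n$ coefficients of a sum with independent fair signs have modulus at least $\gamma$, the sum lies in any given open interval of length $2\gamma$ with probability at most $n^{-1/2}$. Hence $Y$ is symmetric and, for every $p>0$,
$$\mathbb P(|Y|\le p\sqrt N)\le Cp+o(1).\tag{8}$$

By (7), with probability tending to one, $|h|\le w/2$ and $\mu\ge2-2w$ at time $\tau_1+n^*$. On $\mathcal G$, the time $\tau_2$ then comes within $20wN$ further steps. So (6) gives
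$$\sqrt N\,h_{\tau_2}=-2Y/\sqrt N+o_{\mathbb P}(1).$$
As $r=o(N^{-1/2})$, symmetry and (8) imply
$$\mathbb P(h_{\tau_2}\ge3r)\to\tfrac12,\qquad\mathbb P(h_{\tau_2}\le-3r)\to\tfrac12.$$
We have also shown that $|h_n|\le w$ for $N/8\le n\le\tau_2$, with probability tending to one. Let $\mathcal G^\pm$ be the intersection of this event with $\mathcal G$ and $\{\pm h_{\tau_2}\ge3r\}$. Then $\mathbb P(\mathcal G^\pm)\to\frac12$.

**Step 4. The new gap grows at once.** Fix a small $\zeta'\le\zeta$. On $\mathcal G^+$, Lemma 4(b) lets us apply Lemma 2(a) from time $\tau_2$ until $h$ reaches $\zeta'$. As in (3), this takes at most $N(C\zeta'^{\,1-\theta}+o(1))$ steps.

**Step 5. Identification of the limit.** For each $N$ choose any sample path in $\mathcal G^+$. By Arzelà–Ascoli, every subsequence has a further subsequence along which the rescaled paths converge uniformly to some $y$, and $\tau_2/N$ converges to some $t'$. By (4) and Lemma 4(c), $y$ solves the ODE of the game with $m=\infty$.

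On $[0,\frac18]$, the path $y$ stays in $[0,1]^2$. There $\mu$ solves (5) and $h'=-\Phi(h)-h$. The latter equation has a unique forward solution, because its right side is decreasing.

On $[\frac18,t']$ we have $h=0$. So $\mu$ still solves (5), and $t'=t^*$.

After $t^*$, the path stays in $[2,3]^2$ by Lemma 4(a). There $\mu$ solves (5) and $h'=\Phi(h)-h$. By Step 4, $h$ is positive at times arbitrarily close to $t^*$. Lemma 4(d) and separation of variables give $h(t)=H(t-t^*)$.

Thus $y=y^+$. Since the sample paths were arbitrary, the distance to $y^+$ tends to $0$ uniformly on $\mathcal G^+$. The same argument applies to $\mathcal G^-$ and $y^-$. □

**Lemma 4.** *Let $\kappa>1$, and write $(\beta_\mu,\beta_h)$ for the drift in the coordinates $(\mu,h)$. There are $c_1,\zeta>0$ such that the following hold for all large $m$, including $m=\infty$.*

*(a) We have $\beta_\mu=2+\frac\varepsilon2+\frac{1-\varepsilon}2(\psi(x^A)+\psi(x^B))-\mu$. The square $[2,3]^2$ is forward invariant for the ODE.*

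*(b) The function $\beta_h$ is odd in $h$, and $|\beta_h|\le C|h|^\theta$. If $\mu\le1$ and $h\ge0$, then $\beta_h\le-c_1\omega(h)$. If $2\le\mu\le\frac{11}4$ and $0\le h\le\zeta$, then $\beta_h\ge c_1\omega(h)$.*

*(c) As $m\to\infty$, the drift converges uniformly to the drift for $m=\infty$. For $m=\infty$ and $|h|\le1-1/\Lambda$, we have $\beta_h=-\Phi(h)-h$ on $[0,1]^2$ and $\beta_h=\Phi(h)-h$ on $[2,3]^2$.*

*(d) There is $h^*\in(0,1-1/\Lambda)$ such that $\Phi(h)-h$ is positive on $(0,h^*)$, vanishes at $h^*$ and is Lipschitz near $h^*$. Near $0$ it is at least $ch^\theta$.*

The proof is in Appendix A.

**Corollary 2.** *Let $(1-\varepsilon)^2\Lambda>1$, let $T\ge2$, and let $X_0$ be as in Theorem 2(c). There are $c>0$ and $N_0$, independent of $m$, such that*
$$\inf_{x\in\mathbb R^2}\mathbb E\|X_{\lfloor TN\rfloor}-x\|\ge c\qquad\text{whenever }N_0\le N\le\exp(c\,m^{1-\theta}).$$

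*Proof.* Otherwise the left side tends to $0$ along a sequence with $N\to\infty$ and $\log N=o(m^{1-\theta})$. This contradicts Theorem 2(c), because $y^+(T)\ne y^-(T)$. □

For example, take the exploration rate $\varepsilon=0.1$ of Kerzreho 2025a and $\Lambda=2$. Then $1-\theta\approx0.70$. For large $N$, no deterministic curve tracks these learners until $\log N$ is of order $m^{1-\theta}$. By Theorem 2(b), the ODE tracks them once $\log N$ exceeds a large multiple of $m^{1-\theta}$.

## Appendix A. Additional Proofs

### A.1. Proposition 1.

The $n$-th term of the series is at most $2K^2\rho^n$. So $u_x$ is bounded, and telescoping gives the Poisson equation. By (1),
$$\|u_x(g)-u_x(g')\|\le\Omega(d_E(g,g')),\qquad\Omega(t)=\sum_{n\ge0}\min(\kappa^nt,2K^2\rho^n).$$
The function $\Omega$ is bounded, concave and nondecreasing. If $\kappa<1$, then $\Omega(t)\le t/(1-\kappa)$. If $\kappa\ge1$ and $t\le1$, split the sum at $\lceil\log(1/t)/\log\Lambda\rceil$. Together with boundedness, this gives for all $t$
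$$\Omega(t)\le\frac{\omega(t)}{\log(1/\rho)}+Ct\quad(\kappa=1),\qquad\Omega(t)\le Ct^\theta\quad(\kappa>1).$$

Put $\bar\Omega=\Omega$ if $\kappa\le1$, and $\bar\Omega=C\omega$ if $\kappa>1$. Then $\bar\Omega$ is concave and nondecreasing, and it dominates $\Omega$ at every distance that occurs in $E$. An optimal coupling and Jensen's inequality give
$$\|(P_x-P_{x'})u_{x''}\|_\infty\le\bar\Omega(Lt).$$

Let $\varphi=f_x-f_{x'}+(P_x-P_{x'})u_x$, so that $\|\varphi\|_\infty\le K\min(t,2)+\bar\Omega(Lt)$. Subtracting the two Poisson equations gives
$$(I-P_{x'})(u_x-u_{x'})=\varphi-(\beta(x)-\beta(x')).$$
Integrating against $\pi_{x'}$ gives $\beta(x)-\beta(x')=\int\varphi\,d\pi_{x'}$, and both bounds on $\beta$ follow.

By mixing, bounded solutions of a Poisson equation are unique up to constants. Hence
$$(u_x-u_{x'})(g)=\sum_n\big(P_{x'}^n\varphi(g)-P^n_{x'}\varphi(g_0)\big),$$
which has norm at most $2K\|\varphi\|_\infty/(1-\rho)$. □

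### A.2. Lemma 2.

(a) Suppose $h_l\ge z(l/N)$ for all $l<n$. The function $b\circ z$ is nondecreasing and bounded by $Nr$. Therefore
$$\frac1N\sum_{l<n}b_l\ge\int_0^{n/N}b(z(t))\,dt-r.$$
By (4),
$$h_n\ge3r-2r+\int_0^{n/N}\big(b(z)-\tfrac12b(r)\big)dt=z(n/N).$$

(b) Let $v\ge r$ and $h_j\le2v$. If $h_l>v$ for all $l\in[j,k]$, then (4) gives
$$v<2v+r-\frac{k-j}{2N}b(v).$$
So $h$ falls to $v$ or below within $1+4Nv/b(v)\le5Nv/b(v)$ steps. Using this for the levels $v=2^ir$ in decreasing order, $h$ falls to $r$ or below by the stated time.

At any later time $k$ with $h_k>r$, let $j<k$ be the last time with $h_j\le r$. Then $h_{j+1}\le2r$, and (4) on $[j+1,k]$ gives $h_k\le3r$. □

### A.3. Lemma 3.

On $[r,c_0/e]$ the function $b$ increases, so
$$\Big|\frac1{b(v)+\gamma b(r)}-\frac1{b(v)}\Big|\le\frac{2b(r)}{b(v)^2}.$$
We have $b(v)\ge cv\log(1/r)$ on $[r,\sqrt r]$, and $b(v)\ge\lambda v$ on $[\sqrt r,c_0/e]$. The right side therefore has integral $O(1/\log(1/r))$. As long as $z\le c_0/e$, separation of variables gives
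$$\log\frac{c_0}{z(t)}=e^{-\lambda t+O(1/\log(1/r))}\log\frac{c_0}r=e^{-\lambda t}\log\frac1r+O(1).$$
For small $r$, this formula also shows that $z$ stays below $c_0/e$ on $[0,T]$. □

### A.4. Lemma 4.

Fix $x$. Put $p^i=\psi(x^i)$, $v=p^A-p^B$ and $\bar s=\int s\,d\pi_x$. Under $\pi_x$, the mean contributions of $A$ and $B$ are
$$\tfrac\varepsilon2+(1-\varepsilon)(p^A+\tfrac12\bar s)\qquad\text{and}\qquad\tfrac\varepsilon2+(1-\varepsilon)(p^B-\tfrac12\bar s).$$
This gives the formula for $\beta_\mu$, and
$$\beta_h=-2(1-\varepsilon)(v+\bar s)-h.\tag{9}$$
The mean contributions lie in $[\frac14,\frac34]$, so the mean rewards lie in $[2,3]$. This proves (a).

In a round where somebody explores, the new value of $s$ does not depend on the past (Appendix B). Such a round gives $s=0$ with unconditional probability $\varepsilon^2/2$, and each of $\pm\frac14$ with a common probability $q$. In a round where nobody explores, the new value is the projection onto $[-\frac14,\frac14]$ of
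$$\Lambda\big([p^A+\tfrac s2]_m-[p^B-\tfrac s2]_m\big).$$
Let $s_j^0$ and $s_j^\pm$ be the results of $j$ rounds without exploration, started from $0$ and from $\pm\frac14$. Conditioning on the last exploration gives
$$\bar s=\sum_{j\ge0}\rho^j\Big(\tfrac{\varepsilon^2}2\,\mathbb Es_j^0+q\,\mathbb E(s_j^++s_j^-)\Big).\tag{10}$$

(b) Oddness follows by exchanging the players, and Proposition 1 then gives $|\beta_h|\le C|h|^\theta$.

Both expectations in (10) vanish when $v=0$, by symmetry. The update is nondecreasing in $s$ and in $p^A$, so both are nonnegative when $v>0$.

For $v>0$, let $J\ge0$ be the largest integer with $\Lambda\Sigma_J(v+2/m)\le\frac14$. Then $\Lambda^J\ge c/(v+1/m)$. The projection does not act on $s^0_j$ up to step $J$, so $\mathbb Es^0_J=\Lambda\Sigma_Jv$. Hence
$$v+\bar s\ge v+\tfrac{\varepsilon^2}2\rho^J\Lambda\Sigma_Jv\ge\tfrac{\varepsilon^2}2\kappa^Jv\ge c\,\omega(v).$$
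If $\mu\le1$ and $h\ge0$, then $v\ge h/8$, and (9) gives $\beta_h\le-c\,\omega(h)$. If $2\le\mu\le\frac{11}4$ and $0\le h\le\frac12$, then $v\le-h/8$, so by symmetry $\beta_h\ge c\,\omega(h)-h$. The term $h$ is absorbed for small $h$ and large $m$, since $\omega(h)/h=\min(h^{\theta-1},m^{1-\theta})$.

(c) Rounding changes $s_j^0$ and $s_j^\pm$ by at most $2\Lambda\Sigma_j/m$. Dominated convergence in (10) gives uniform convergence of the drift.

Let $m=\infty$ and $0\le v\le\frac14(1-1/\Lambda)$. Then $s_j^\pm=\pm\frac14$ and $s_j^0=\min(\frac14,\Lambda\Sigma_jv)$. Since $v=h/4$ on $[0,1]^2$ and $v=-h/4$ on $[2,3]^2$, equations (9) and (10) give the stated formulas.

(d) The function $\Phi(h)-h$ is concave on $[0,1-1/\Lambda]$. By (b) and (c), it is at least $ch^\theta$ near $0$. At the right endpoint we have $h>1-\rho\ge\varepsilon$, so
$$\Phi(h)-h\le\frac{\varepsilon^2}{4(1-\rho)}-\frac h2<0.$$
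It therefore has a single zero $h^*$ in the interior, and concavity makes it Lipschitz near $h^*$. □

## Appendix B. Validation of the Assumptions for the Two Reinforcers

Take $D=[0,4]^2$, let $E$ be the set of action pairs, and put $f(x,a)=R(a)-x$. Use the metric $d_E(a,a')=\frac2\rho\|a-a'\|_1$. Throughout, we couple two copies of the chain by using the same exploration decisions and rounding variables.

- **The update and the mesh.** The map $f$ is bounded and 1-Lipschitz in $x$, and $x+f(x,a)=R(a)\in D$. Distinct states are at distance at least $1/m$.

- **Mixing.** If both players explore, the two copies play the same pair. If exactly one explores, the other plays in $[\frac14,\frac34]$, so $|a^A-a^B|\ge\frac14$. Since $\Lambda\ge1$, this gives $s=\pm\frac14$, with the sign fixed by the explorer's choice. So any exploration makes $s$ equal in the two copies, and they coincide from the next round on. Their total variation distance after $n$ rounds is at most $\rho^{n-1}$.

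- **Inequality (1).** In a round without exploration, the expected difference in $s$ is multiplied by at most $\Lambda$. Hence $\mathbb E|s(a_n)-s(a_n')|\le\kappa^n\Lambda\|a_0-a_0'\|_1$. Also $\mathbb E\|a_{n+1}-a'_{n+1}\|_1\le\mathbb E|s(a_n)-s(a'_n)|$. Together these give $\mathbb E\|a_n-a_n'\|_1\le\rho^{-1}\kappa^n\|a_0-a_0'\|_1$ for all $n\ge0$. Since $\|R(a)-R(a')\|\le2\|a-a'\|_1$, inequality (1) follows.

- **Dependence on the parameter.** The function $\psi$ is $\frac14$-Lipschitz, so the third point of Assumption 1 holds with $L=1/\rho$.

None of these constants, other than the mesh, depends on $m$. For finite $m$, the transition matrix is Lipschitz in $x$. Finally, both players explore with probability $\varepsilon^2$, so $P_x(a,\cdot)$ dominates $\varepsilon^2$ times the uniform law on $\{0,1\}^2$. This is the Doeblin condition of Kerzreho 2025a.
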